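# CONTAINMENT OF PATTERN LANGUAGES IS UNDECIDABLE WHEN ONLY TWO VARIABLES OCCUR TWICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is *regular* if no variable is repeated in it. For regular patterns with erasing and nonerasing variables, the containment $L(p)\subseteq L(q)$ is decidable in polynomial time. The present paper shows that two extra occurrences of variables make it undecidable. Over every finite alphabet with at least two constants there is a fixed pattern $q$, in which two variables occur twice and all others once, such that $L(p)\subseteq L(q)$ is undecidable for regular patterns $p$. This holds whichever variables are erasing. Consequently, within this slightly enlarged class, regular pattern languages have characteristic sets but no algorithm finds them. If only one variable occurs twice and $q$ is part of the input, we show that containment is coNP-hard; its decidability is left open.

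*Key words and phrases.* Pattern language, Containment problem, Undecidability, Characteristic set, Inductive inference.

## 1 Introduction.

A *pattern* is a string of constants and variables, and its language consists of the constant strings obtained from it by substitution. Variables are *nonerasing* in Angluin[1], whereas Shinohara[12] lets them be replaced by the empty string. A learner that sees only positive examples must avoid hypotheses that are too general. For this reason the containment of pattern languages has been a central question since [1].

Regular patterns behave very well in this respect (Mukouchi[9], Shinohara[12]). Uemura[13] considered regular patterns with both kinds of variables. Over three or more constants, he proved that $L(p)\subseteq L(q)$ holds exactly when $p$ is a substitution instance of $q$, and exactly when an explicit finite set $S(p)$ lies in $L(q)$. From this he derived polynomial time inference. It is natural to ask how much repetition of variables such a theory can tolerate. For instance, descriptive nonerasing patterns can still be found efficiently when a bounded number of variables is repeated (Fernau, Manea, Mercaş and Schmid[3]).

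On the other hand, containment is undecidable for unrestricted patterns. This was shown by Jiang, Salomaa, Salomaa and Yu[6], and for each fixed finite alphabet with at least two constants by Freydenberger and Reidenbach[5]. Bremer and Freydenberger[2] bounded the number of variables, using more than two thousand in the containing pattern. In these reductions the containing pattern has a group of repeated variables for each kind of error in a computation, and some variables occur more than twice. Saarela[11] treated constant-free nonerasing patterns; see Nowotka and Wiedenhöft[10] for a recent account. One repeated variable suffices for undecidability if union and star are available (Freydenberger[4]), but patterns have neither operation. To our knowledge, undecidability has not been shown for patterns in which each variable occurs at most twice, even with arbitrarily many such variables.

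In this paper, we show that two such variables are enough. Up to a coding of the constants, the containing pattern is
$$*\ \langle\, x'\,\rangle\ \ Q\ \ \#\,x\,x'\,x\,\#\ *,$$
where $Q$ is a fixed regular pattern and each $*$ is a variable occurring once. The contained pattern is regular. A single construction covers erasing patterns, nonerasing patterns and all mixtures of the two (Theorem 2.1). The bound of two occurrences per variable is optimal.

We first show that $x'$ and $Q$ can impose local constraints on several parts of a string. The device of sliding a row of tests past dummy cells is adapted from the elimination of unions for XPath by Miklau and Suciu[7]. As a by-product, containment is coNP-hard with a single extra occurrence (Theorem 3.2).

Next, we reduce from two-counter machines, as in [5, 6]. The variable $x$ compares successive values of one counter, while $x'$ jumps over the other counter. Every value of $x'$ must have appeared earlier between brackets, and no finite list covers all the jumps. So we force a counterexample to containment to write its own tables of jumps. We cannot check these tables exactly. We check only that they never rise by more than one and that they end at least as high as every counter value, which implies that no jump is missing.

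We finally draw the consequences for characteristic sets and for syntactic criteria of containment.

## 2 Patterns with few repetitions.

### 2.1 Pattern languages.

Let $\Sigma$ be a finite set of constants containing two distinct letters $a$ and $b$. Each variable is either *erasing* or *nonerasing*. The language $L(p)$ of a pattern $p$ consists of the strings obtained by replacing each variable, at all its occurrences, by one constant string, which must be nonempty if the variable is nonerasing. The empty string is $\varepsilon$.

We write $L^*(p)$ for the language obtained when all variables of $p$ are regarded as erasing, and $L^+(p)$ when all are regarded as nonerasing. Thus
$$L^+(p)\subseteq L(p)\subseteq L^*(p).$$
In a pattern, each symbol $*$ stands for a new variable.

### 2.2 Excess.

The *excess* of a pattern is the number of occurrences of variables minus the number of distinct variables. The regular patterns are those of excess $0$.

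If $q$ is regular, then $L(q)$ has a deterministic automaton of polynomial size. It checks the constant prefix, skips the minimum length of each gap, matches each inner constant block as early as possible, and checks the constant suffix. Hence containment between regular patterns is decidable in polynomial time over every $\Sigma$. Our main result is the following.

**Theorem 2.1.** Let $\Sigma$ be finite with at least two constants. There are a pattern $q$, in which two variables occur twice and all others once, a computable sequence $p_0,p_1,\dots$ of regular patterns, and a nonrecursive set $K$ of nonnegative integers such that
$$n\notin K\ \Longrightarrow\ L^*(p_n)\subseteq L^+(q),\qquad\quad n\in K\ \Longrightarrow\ L^+(p_n)\not\subseteq L^*(q).$$
Hence, whichever variables are erasing, $L(p_n)\subseteq L(q)$ holds if and only if $n\notin K$.

The proof occupies Sections 3 and 4.

## 3 Schemes and their patterns.

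Let $\Gamma$ be a finite alphabet containing the *brackets* $\langle$, $\rangle$ and the *mark* $\#$. An *obstacle* is either a string $f$ of length at least two, or a pair $(f,f')$ of such strings in which the last letter of $f$ differs from the first letter of $f'$. A string *contains* the obstacle if it belongs to $\Gamma^*f\Gamma^*$ or to $\Gamma^*f\Gamma^*f'\Gamma^*$, respectively. The *interior* $f^\circ$ of $f$ is $f$ without its first and last letters.

A *scheme* consists of a finite set $\Lambda\subseteq\Gamma^+$ and a sequence of *zones* $(\pi_j,F_j)$, $1\le j\le J$. Here $\pi_j$ is a regular pattern over $\Gamma$ beginning and ending with constants, and $F_j$ is a finite set of obstacles. A *filling* is a sequence $w_1,\dots,w_J$ such that $w_j\in L^*(\pi_j)$ and $w_j$ contains no obstacle of $F_j$.

A string $w$ *declares* $s$ if $\langle s\rangle$ is a substring of $w$. A *violation* in a filling is a substring $\#usu\#$ of some $w_j$ such that $s$ is declared by some $\langle\lambda\rangle$ with $\lambda\in\Lambda$, or by some $w_i$ with $i<j$. It is *proper* if $u$ and $s$ are nonempty. A filling is *clean* if the following hold.

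- **(C1)** It has no violation.
- **(C2)** $w_j\in L^+(\pi_j)$ for every $j$.
- **(C3)** For some $T$, every string declared by a string $\langle\lambda\rangle$ or $w_j$ is nonempty and has at least $T$ marks, while the interior of every string in an obstacle has at most $T+1$ marks and no letter $\langle$.

**Lemma 3.1.** From a scheme one can compute in polynomial time a regular pattern $p$ and a pattern $q$ over $\Sigma$ with the following properties. Two variables occur twice in $q$ and all others once, and $q$ does not depend on the patterns $\pi_j$. Moreover:

(i) if every filling has a proper violation, then $L^*(p)\subseteq L^+(q)$;

(ii) if some filling is clean, then $L^+(p)\not\subseteq L^*(q)$.

**Proof.** *The coding.* We extend $\Gamma$ by new letters $\diamond$, $o$, $\iota_{j,i}$ and by *stop letters*, as many as are used below. Number all letters $0,1,\dots$, those of $\Gamma$ first, and let $M$ be three times the size of $\Gamma$. Put
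$$\kappa(i)=ba^ib,\qquad g(\gamma)=\kappa(3\gamma+1)\,\kappa(3\gamma+2)\,\kappa(3\gamma+3).$$
We extend $g$ to a homomorphism that fixes variables.

Let $F_0$ consist of the letters of $\Sigma\setminus\{a,b\}$, the strings $aba$, $bbb$, $a^{M+1}$, and all strings $\kappa(i)\kappa(i')$ with $1\le i,i'\le M$ that occur in no string of $g(\Gamma^*)$. A string in $L^*(g(\pi_j))$ avoids $F_0$ if and only if it equals $g(w)$ for some $w\in L^*(\pi_j)$.

For $f=\gamma f^\circ\gamma'$ put $\hat f=\kappa(3\gamma+3)\,g(f^\circ)\,\kappa(3\gamma'+1)$. Then $w$ contains an obstacle $f$ or $(f,f')$ if and only if $g(w)$ contains $\hat f$ or $(\hat f,\hat f')$, respectively. In the second case the two strings occur with a nonempty gap.

Let $t_1,\dots,t_r$ list $F_0$ and all the coded obstacles. Let $I_j$ be the set of indices that come from $F_0$ or $F_j$. Put $Q_i=*\,f\,*$ if $t_i$ is a string $f$, and $Q_i=*\,f*f'\,*$ if $t_i$ is a pair $(f,f')$.

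*The patterns.* Define
$$q=*\ g(\langle x'\rangle)\ *\ g(\diamond)\,Q_1\,g(\diamond)\,Q_2\cdots g(\diamond)\,Q_r\,g(\diamond)\ *\ g(\#xx'x\#)\ *.$$

To write a string as an *item* means to enclose it between the codes of two stop letters that are used nowhere else. A *dummy* is the sequence of items $bbb\,f\,bbb$, where $f$ runs in order through all the strings of $t_1,\dots,t_r$. A dummy belongs to $L^+(Q_i)$ for every $i$. We use three kinds of *cells*:

- $U_{j,i}$ is a dummy, followed by the item $g(\langle\iota_{j,i}\rangle)$ if $i\in I_j$;
- $V_{j,i}$ is a dummy, followed by the item $g(\#o\,\iota_{j,i}\,o\#)$ if $i\in I_j$;
- $X_j$ is $b\,g(\pi_j)\,b$, where different zones use different variables.

The pattern $p$ begins with the items $g(\langle\lambda\rangle)$, $\lambda\in\Lambda$, and then $g(\diamond)$. It continues, for $j=1,\dots,J$, with the cells
$$U_{j,r},\ \dots,\ U_{j,1},\ X_j,\ V_{j,r},\ \dots,\ V_{j,1},$$
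each followed by $g(\diamond)$. Exactly $r$ cells lie between $U_{j,i}$ and $V_{j,i}$, and $X_j$ is the $i$-th of them.

*Proof of* (i). Take a string of $L^*(p)$. Suppose that the instance of some $g(\pi_j)$ contains $t_i$ for some $i\in I_j$, and choose $t_i$ in $F_0$ if possible. Put $x':=g(\iota_{j,i})$ and $x:=g(o)$. Match $g(\langle x'\rangle)$ in $U_{j,i}$, match $g(\#xx'x\#)$ in $V_{j,i}$, and match $Q_1,\dots,Q_r$ with the $r$ cells between them.

Otherwise the instances are the codes of a filling, which has a proper violation $\#usu\#$ in some $w_j$. Put $x':=g(s)$ and $x:=g(u)$. The cells $U_{j,r},\dots,U_{j,1}$ lie between the declaration of $s$ and the violation, and we match $Q_1,\dots,Q_r$ with them. In both cases every variable receives a nonempty string.

*Proof of* (ii). Let $w\in L^+(p)$ be given by a clean filling. Every occurrence of a code word $g(\gamma)$ in $w$ is one that was explicitly written, possibly inside some $g(w_j)$ or $g(f^\circ)$. Indeed, its three runs of $a$ cannot be separated by $bbb$, they do not fit into a string of $F_0$, and their lengths are $1,2,0$ modulo $3$ in this order.

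Suppose that $w\in L^*(q)$. The values of $x$ and $x'$ occur twice in $w$, so they contain no code of a stop letter. Hence the image of $g(\langle x'\rangle)$ lies within one item or one cell $X_j$. By (C3), the value of $x'$ is $g(s)$, where $s$ is either a letter $\iota_{j,i}$ or a nonempty string declared by some $\langle\lambda\rangle$ or $w_j$. Since code words do not overlap, the image of $g(\#xx'x\#)$ also lies within one item or one cell $X_j$, and it has the form $g(\#usu\#)$.

If $s=\iota_{j,i}$, the two images lie in $U_{j,i}$ and $V_{j,i}$. There are exactly $r+1$ occurrences of $g(\diamond)$ between them, so $Q_i$ matches $b\,g(w_j)\,b$. This is impossible because $i\in I_j$.

Otherwise $\#usu\#$ has at least $T+2$ marks, so it does not lie in an interior $f^\circ$. It does not lie in $\#o\,\iota_{j,i}\,o\#$ either, because $s\in\Gamma^+$. As it comes after an occurrence of $\diamond$, it lies in some $w_j$. The declaration of $s$ precedes that occurrence of $\diamond$. We have found a violation, contrary to (C1). □

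**Theorem 3.2.** Let $\Sigma$ be finite with at least two constants. Deciding $L(p)\subseteq L(q)$, for a given regular pattern $p$ and a given pattern $q$ of excess $1$, is coNP-hard whichever variables are erasing.

**Proof.** Delete $x$ and $o$ from the construction above. Then $q$ has excess $1$, and the same proof applies when a violation means a substring $\#s\#$ with $s$ declared earlier, called proper if $s\neq\varepsilon$.

Given a formula in conjunctive normal form, regard its literals as letters and put $\Lambda=\emptyset$. For each propositional variable take a zone $\langle\,*\,\rangle$. Its obstacles are all strings of length two except $\langle\ell$ and $\ell\rangle$ for the two literals $\ell$ of that variable. After these, take a zone $\#*\#$ for each clause. Its obstacles are all strings of length two except $\#\ell$ and $\ell\#$ for the literals $\ell$ of the clause.

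A filling declares one literal of each variable, which we regard as false, and selects at least one literal of each clause. It has a violation exactly when a selected literal is false. Thus an unsatisfiable formula gives case (i), and a satisfiable formula gives case (ii) with $T=0$. □

## 4 Simulation of two counters.

We now construct, for each $n$, a scheme that has a clean filling if a certain machine halts on $n$. If it does not halt, every filling will have a proper violation.

### 4.1 The machine.

By Minsky[8], there is a deterministic two-counter machine for which the set $K$ of all $n$ such that it halts from the counter values $(n,0)$ is not recursive. An instruction either increments a counter, or tests it for zero and decrements it if it is positive.

We put this machine in the following form. There are a finite set $C$ of *states*, some of them *halting*, an initial state $c_0$, maps $\nu_0,\nu_1:C\to C$, and a map $\delta:C\to\{-1,0,1\}$. The *run* on $n$ is given by $k_0=n$, $k_1=0$ and
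$$c_{t+1}=\begin{cases}\nu_0(c_t)&\text{if }k_t=0,\\ \nu_1(c_t)&\text{if }k_t>0,\end{cases}\qquad\qquad k_{t+1}=k_{t-1}+\delta(c_t)\quad(t\ge1).$$
No $k_t$ is negative, and the run reaches a halting state if and only if $n\in K$.

To obtain this form, let the values $k_t$ with even and odd $t$ follow the first and second counter. The state $c_t$ records the current instruction, whether $k_{t-1}=0$, and the *phase* $t\bmod 6$. It executes the instruction if this concerns the counter held in $k_{t-1}$, and waits otherwise. Both $\nu_0$ and $\nu_1$ raise the phase by one. After adding idle steps, $c_0,c_1,c_2$ are never halting. We call a sequence of states *consecutive* if each is the image of the preceding one under $\nu_0$ or $\nu_1$.

### 4.2 Rules.

Identify $C$ with $\{1,\dots,\phi-1\}$, and use the integer $\phi$ as one more symbol, the *filler*. A counter value $k$ will be written as $k+6$ fillers. For $c\in C\cup\{\phi\}$ put
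$$[c]=0\,1^c\,\#\,1^c\,0,$$
and extend $[\,\cdot\,]$ to a homomorphism.

A *rule* is a triple $(c,\sigma,d)$, where $c,d\in C\cup\{\phi\}$ and $\sigma$ is a string over $C\cup\{\phi\}$ of length at least two that begins and ends with $\phi$. A string $W$ over $C\cup\{\phi\}$ *breaks* the rule if it has a substring $c\,v\,\sigma\,v\,d$, where $v$ may be empty. The *text* of the rule is the string $s$ defined by
$$0\,1^d\ s\ 1^c\,0=[\sigma].$$

**Lemma 4.1.** Let $s$ be the text of a rule. Then $W$ breaks the rule if and only if $[W]$ has a substring $\#usu\#$. In every such substring $u\ne\varepsilon$.

**Proof.** A substring $cv\sigma vd$ of $W$ gives $u=1^c0\,[v]\,01^d$.

Conversely, each mark of $s$ is adjacent to a run of the letter $1$ that is closed off by a letter $0$ of $s$. This run identifies the symbol to which the mark belongs. So an occurrence of $s$ comes from an occurrence of $\sigma$, and it is preceded by $01^d$ and followed by $1^c0$. The first copy of $u$ is therefore $1^{c'}0\,[v]\,01^d$ and the second is $1^c0\,[v']\,01^{d'}$, where $c'v\sigma v'd'$ is a substring of $W$. Comparing the copies gives $c'=c$, $v'=v$ and $d'=d$. □

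The run is checked by the following rules.

- **(R1)** $(c,\phi^7,d)$ and $(c,\phi^8,d)$, for all states $c,d$ with $d\ne\nu_1(c)$.
- **(R2)** $(c,\sigma_k,\phi)$ and $(\phi,\sigma_k,d)$, where $\sigma_k=\phi^4\,m\,\phi^k\,m'\,\phi^{4+\delta(m)}$, for all consecutive states $c,m,m',d$ and all $k\ge6$.

Consider a string $c\,\phi^\ell\,m\,\phi^k\,m'\,\phi^{\ell'}d$ with $\ell,\ell'\ge6$. With $v\in\phi^*$, it breaks the first rule of (R2) exactly when $\ell'>\ell+\delta(m)$, and the second exactly when $\ell'<\ell+\delta(m)$.

The *mirror image* of a string is its reversal with $\langle$ and $\rangle$ exchanged. The mirror image of a rule $(c,\sigma,d)$ is $(d,\sigma',c)$, where $\sigma'$ is the reversal of $\sigma$. Their texts are mirror images of each other.

### 4.3 The scheme.

The alphabet $\Gamma$ consists of $0,1,\#,\langle,\rangle$, an end letter $\dashv$, and the junction letters introduced below.

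Most obstacles are specified by *requirements* $h\to h_1\mid\dots\mid h_l$, where no $h_i$ is a prefix of another. Such a requirement stands for all obstacles $hf\gamma$ in which $f$ is a proper prefix of some $h_i$, $\gamma$ is a letter, and $f\gamma$ is a prefix of no $h_i$. It forces each occurrence of $h$ to be followed by some $h_i$, unless the string ends first.

*Tables.* A *table* is a zone with parameters $(c,m,m',e,e')$, where $c,m,m'$ are distinct states and $e,e'\in\{3,4,5\}$. It has two *junction letters* $\tau,\tau'$ of its own. Define $A$ and $B$ by
$$01^\phi A=[\phi^e m],\qquad B\,1^c0=[\phi^{e'}].$$
The *entries* of the table are
$$E_k=A\,[\phi^k m']\,B\quad(k\ge6),\qquad D_k=A\,[\phi^{k-1}]\,01^\phi\#\quad(k\ge7).$$
They are the texts of $(c,\phi^e m\phi^km'\phi^{e'},\phi)$ and $(\phi,\phi^em\phi^k,\phi)$, respectively. Note that $E_k$ ends with $1$ and $D_k$ ends with $\#$.

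The pattern of the table is $\langle E_6\rangle\,*\,\tau'\langle\,*\,\rangle$. Its obstacles are given by the requirements
$$\langle\ \to A,\qquad [m]\to[\phi^6],\qquad [\phi^6]\to[\phi]\ \mid\ [m']\ \mid\ 01^\phi\#\rangle,$$
$$[m']\to B\rangle,\qquad \rangle\to\tau\langle\ \mid\ \tau'\langle,$$
together with the two pairs $(\,\#\rangle\,,\ \tau'\langle\,)$ and $(\,\tau'\langle\,,\ [m']\,)$. The table contributes to $\Lambda$ the strings $\lambda,\lambda'$ defined by
$$01^\phi\,\lambda\,1^m0=[\phi^4m']\,B\,\rangle\tau\langle\,A\,[\phi^5],\qquad 01^\phi\,\lambda'\,1^m0=[\phi^4m']\,B\,\rangle\tau'\langle\,A\,[\phi^4].$$

For all consecutive states $c,m,m',d$ with $m'=\nu_1(m)$, the scheme has two zones.

- The first is the table with parameters $(c,m,m',4,4+\delta(m))$.
- The second is the mirror image of the table with parameters $(d,m',m,4+\delta(m),4)$. Its pattern, obstacles, entries and contributions to $\Lambda$ are all mirrored.

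The entries $E_k$ of these two zones are the texts of the two rules in (R2). We also put into $\Lambda$ the texts of all rules (R1), and of all rules (R2) with $k=6$.

*The last zone.* After all the tables comes a zone with the pattern
$$[c_0\,\phi^{n+6}\,c_1\,\phi^6\,c_2]\ *\ \dashv,$$
where $c_1,c_2$ are taken from the run on $n$. Its requirements are $[\phi]\to[1]\mid[2]\mid\dots\mid[\phi]$ and, for each nonhalting state $c$,
$$[c]\to[\phi^7]\ \mid\ [\phi^6\,\nu_0(c)].$$
Only the pattern of this zone depends on $n$.

### 4.4 Fillings without proper violations.

**Lemma 4.2.** In a filling without proper violations, each table declares, for some $N\geq7$, the entry $D_N$ and all entries $E_k$ with $6\le k\le N$. The same holds for mirrored tables and their entries.

**Proof.** By symmetry we consider an unmirrored table. By its pattern and requirements, its string is a sequence of bracketed entries separated by junction letters, starting with $E_6$ and containing $\tau'$. By the two pairs among the obstacles, all entries before the first $\tau'$ have the form $E_k$, and the entry just after it is some $D_N$.

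Let $E_k$ be one of the former entries, and put $u=1^m0\,[\phi^{k-4}]\,01^\phi$. If the next junction letter is $\tau$, then $\lambda$ occurs across this junction, preceded by $\#u$. If the next entry had index at least $k+2$, this occurrence would be followed by $u\#$, giving a proper violation. So that index is at most $k+1$. If the next junction letter is $\tau'$, the same argument with $\lambda'$ gives $N\le k$.

Thus the indices of the entries $E_k$ start at $6$, rise by at most one at each step, and reach a value at least $N$. They take every value from $6$ to $N$. □

**Lemma 4.3.** If $n\notin K$, then every filling has a proper violation.

**Proof.** Take a filling without proper violations. The string of the last zone ends with $\dashv$, so its requirements force it to reach a halting state. It therefore has a prefix $[W]$, where
$$W=c_0\,\phi^{\ell_0}\,c_1\,\phi^{\ell_1}\cdots\phi^{\ell_{H-1}}\,c_H.$$
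Here $\ell_0=n+6$, $\ell_1=6$, all $\ell_t\ge6$, and $c_H$ is the first halting state. For $t\geq3$, the symbol $c_t$ denotes for the moment the state written in $W$. By Lemma 4.1, $W$ breaks no rule whose text is in $\Lambda$ or is declared by a table.

If $\ell_t=6$, then $c_{t+1}=\nu_0(c_t)$ by the requirements. If $\ell_t\ge7$, then $\ell_t$ exceeds $7$ or $8$ by a nonnegative even number, so $c_{t+1}=\nu_1(c_t)$ by (R1).

Let $1\le t\le H-2$, and consider the two rules (R2) for $c_{t-1},c_t,c_{t+1},c_{t+2}$ and $k=\ell_t$. If $\ell_t=6$, their texts are in $\Lambda$. Otherwise these states have two tables, and we apply Lemma 4.2 to the first. Since $W$ does not break the rule with text $D_N$, it has no substring $\phi^{e+1}c_t\phi^{N+1}$. As $\ell_{t-1}\ge6\ge e+1$, we get $\ell_t\le N$. Hence the table declares $E_{\ell_t}$. The mirrored table is treated in the same way, using $\ell_{t+1}\ge6$.

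So $W$ breaks neither rule, which gives $\ell_{t+1}=\ell_{t-1}+\delta(c_t)$. Therefore $W$ describes the run on $n$, with $k_t=\ell_t-6$, and $n\in K$. □

### 4.5 A clean filling.

Now let $n\in K$. Let $W$ be the string displayed above for the run on $n$, up to its first halting state. Choose $N\ge7$ with $N\ge\ell_t$ for all $t$. Fill the last zone with $[W]\dashv$, and fill each table with
$$\langle E_6\rangle\,\tau\,\langle E_7\rangle\,\tau\cdots\tau\,\langle E_N\rangle\,\tau'\,\langle D_N\rangle$$
or its mirror image. These strings contain no obstacles of their zones, and (C2) holds.

We list the declared strings. One that contains a bracket also contains a junction letter of the table from which it arises. The others are texts of rules (R1) and (R2), or of the following rules and their mirror images, where $(c,m,m',e,e')$ are the parameters of a table.

- **(R3)** $(\phi,\phi^em\phi^N,\phi)$.
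- **(R4)** $(c,\phi^4m'\phi^{e'},\phi)$, $\ (m,\phi^em\phi^5,\phi)$ and $(m,\phi^em\phi^4,\phi)$.

The rules (R4) are unintended. They arise because $\langle\lambda\rangle$ and $\langle\lambda'\rangle$ also declare the parts on either side of the junction.

Every declared string has at least seven marks. The interior of every string in an obstacle has at most eight marks and no bracket. Thus (C3) holds with $T=7$.

**Lemma 4.4.** No rule (R1)–(R4), and no mirror image of a rule (R3) or (R4), is broken by $W$ or by a string $\phi^5\,m\,\phi^k\,\nu_1(m)\,\phi^5$ with $m\in C$ and $6\le k\le N$.

**Proof.** Suppose that one of these strings has a substring $cv\sigma vd$ for such a rule. We first show that $v\in\phi^*$. This is clear for the strings with only two states, since those states are distinct.

In $W$, suppose that $v$ contains $i\ge1$ states. The string $\sigma$ contains at most two states. So corresponding states in the two copies of $v$ occur at times differing by $i$, $i+1$ or $i+2$. Their phases agree, whence $i\ge4$. It follows that a triple $(k_{t-1},c_t,k_t)$ occurs twice before the run halts. Such a triple determines the rest of the run, so this contradicts the choice of $c_H$ as the first halting state.

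Now let $v\in\phi^*$, and call two states *neighbors* if only fillers lie between them.

- Breaking (R1) needs neighbors $c$ and $d\ne\nu_1(c)$ separated by at least seven fillers, and there are none.
- Breaking (R2) needs three states, so it could happen only in $W$. There $\ell_{t+1}=\ell_{t-1}+\delta(c_t)$ excludes it.
- Breaking (R3) or its mirror image needs $N+1$ fillers in a row, and there are none.
- Breaking (R4) or its mirror image needs neighbors whose phases differ by $0$ or $\pm2$. The phases of neighbors differ by $1$. □

**Lemma 4.5.** The filling above has no violation. Hence it is clean.

**Proof.** The last zone has no brackets, so it has no violation by Lemmas 4.1 and 4.4. Suppose that $\#usu\#$ is a violation in a table. We treat an unmirrored table; the other case is its mirror image.

Junction letters are private to each table, and $s$ must be declared before the table. So either $s$ has no bracket, or $s$ is one of the strings $\lambda,\lambda'$ of this table. Unless $s$ comes from (R3) or its mirror image, it has the following property:

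**(P)** $s$ begins or ends with $1$, and its first three and last three marks belong to fillers.

*Case 1: neither $u$ nor $s$ contains a bracket.* Then the violation lies within one entry. Each entry is a substring of the code of a string with two states considered in Lemma 4.4. This contradicts Lemmas 4.1 and 4.4.

*Case 2: $u$ contains no bracket, and $s$ is $\lambda$ or $\lambda'$.* Let $s$ begin in $E_k$. The second copy of $u$ begins with $1^m0$. So the first copy starts just after the mark of $[m]$ in $E_k$, and $u=1^m0\,[\phi^{k-4}]\,01^\phi$. Since $s$ is followed by $u\#$, the next entry has index at least $k+2$ if $s=\lambda$, and at least $k+1$ if $s=\lambda'$. Its actual index is $k+1$ or $k$, respectively.

*Case 3: $u$ contains a bracket.* The string $u$ occurs twice, so it contains neither $\tau'$ nor a complete bracketed entry. Its first copy is preceded by $\#$ and followed by $1$ or $\#$. Hence $u=u_1\rangle\tau\langle u_2$, where $u_1$ and $u_2$ have no brackets.

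Thus $s$ begins in an entry $E_k$ and ends in an entry $E_{k'}$, where $k'\in\{k,k+1\}$ and $6<k\le k'<N$. In particular, $s$ does not come from (R3) or its mirror image, so (P) applies.

If $s$ begins with $1$, then $u_21$ is a prefix of $E_k$ and $u_2\#$ is a prefix of $E_{k'+1}$. But these entries first differ just after $A\,[\phi^k]\,01^{m'}$, where $E_k$ has $\#$ and $E_{k'+1}$ has $1$. This is a contradiction.

If $s$ ends with $1$, then $1u_1$ is a suffix of $E_{k'}$ and $\#u_1$ is a suffix of $E_{k-1}$. So $u_1$ is their longest common suffix, namely $1^m0\,[\phi^{k-1}m']\,B$. The last mark of $s$ then belongs to the first or second filler after $m$ in $E_{k'}$. This contradicts (P). □

**Proof of Theorem 2.1.** Apply Lemma 3.1 to the scheme for $n$, and call the resulting patterns $p_n$ and $q$. Since $n$ enters only the pattern of the last zone, $q$ does not depend on $n$. If $n\notin K$, Lemma 4.3 gives $L^*(p_n)\subseteq L^+(q)$. If $n\in K$, Lemma 4.5 gives $L^+(p_n)\not\subseteq L^*(q)$. □

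## 5 Characteristic sets and completeness.

Let $\mathcal P_2$ be the class of patterns of excess at most $2$. A finite set $S\subseteq L(p)$ is a *characteristic set* of $L(p)$ within $\mathcal P_2$ if $S\subseteq L(q)$ implies $L(p)\subseteq L(q)$ for every $q\in\mathcal P_2$. Within the regular patterns over three or more constants, Uemura[13] gives both an explicit characteristic set and a syntactic criterion for containment. Neither has an effective counterpart in $\mathcal P_2$.

**Corollary 5.1.** Let $\Sigma$ be finite with at least two constants.

(i) Every regular pattern language has a characteristic set within $\mathcal P_2$, but no algorithm computes one from a given regular pattern.

(ii) The set of pairs $(p,q)$ with $p$ regular, $q\in\mathcal P_2$ and $L(p)\subseteq L(q)$ is not recursively enumerable. Thus no effective system of syntactic rules is sound and complete for these containments.

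Both statements remain true if all variables are required to be erasing, or all to be nonerasing.

**Proof.** (i) Fix $w\in L(p)$. A pattern $q\in\mathcal P_2$ with $w\in L(q)$ has at most $|w|$ occurrences of constants and nonerasing variables, and at most four occurrences of repeated variables. Adjacent erasing variables that occur once can be merged. Hence only finitely many languages of the class contain $w$. For each such language $L$ with $L(p)\not\subseteq L$, choose a string of $L(p)\setminus L$. Together with $w$, these strings form a characteristic set.

If characteristic sets were computable, then $L(p_n)\subseteq L(q)$ could be decided by finitely many membership tests. This contradicts Theorem 2.1.

(ii) Noncontainment is recursively enumerable because membership is decidable. If containment were also recursively enumerable, it would be decidable, again contradicting Theorem 2.1. □

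In summary, containment of a regular pattern language in $L(q)$ is decidable in polynomial time for excess $0$, coNP-hard for excess $1$, and undecidable for excess $2$. We have not determined whether it is decidable for excess $1$.
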